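# Relay self-oscillations for stable, nonminimum phase plants of any order with interlaced poles and zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loop formed by a relay and a stable, strictly proper, linear plant. Rabi proved that with an ideal relay this loop has a globally attracting, symmetric, unimodal limit cycle, if the plant has order two, a positive zero and a positive DC gain. We prove the same for plants of every order $n$ that have (i) a positive DC gain, (ii) one positive zero, (iii) $n$ real poles, and (iv) $n-2$ negative zeros that alternate with $n-1$ of those poles. Convergence is exponential. The only exceptions are trajectories that end up sliding forever on the switching plane, and a two-valued relay cannot produce these. The proof gives an explicit, diagonal, quadratic Lyapunov function on the switching plane.

The result persists under relay hysteresis and offset, as long as both thresholds are smaller in magnitude than the DC gain. Only the symmetry is lost under an offset. The same holds for second order plants with complex poles, so our theorem contains Rabi's.

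We also show that our conditions are necessary within the interlaced class. A fourth order plant with two periodic orbits shows that interlacing cannot simply be dropped.

## I. Introduction

How far beyond order two can the poles and zeros of a plant certify that its relay feedback system (RFS) settles into a single oscillation? We give a pole-zero pattern that does so in every order.

In the ideal RFS, a plant $G(s)$ with output $y$ receives the input $u=-\operatorname{sign}y$. A limit cycle is *symmetric* if reflection through the origin maps it to itself. It is *unimodal* if the relay switches twice per period. Relay autotuning [2] identifies a plant from one observed oscillation, so it matters whether that oscillation can depend on the initial state.

We prove global convergence to one symmetric, unimodal limit cycle, perpetual sliding aside, for all plants

$$
G(s)=\kappa\,\frac{\zeta_0-s}{s+a}\cdot\frac{(s+\zeta_1)\cdots(s+\zeta_{n-2})}{(s+b_1)\cdots(s+b_{n-1})},\tag{1}
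$$

written in lowest terms, where

$$
\kappa,\zeta_0,a>0,\qquad 0<b_1<\zeta_1<b_2<\dots<\zeta_{n-2}<b_{n-1}.
$$

Nothing is assumed about the distances between these numbers. For $n=3$ the pattern only asks that the negative zero lie between the slowest and the fastest pole.

### A. Previous results

The analysis of relay loops through the map between consecutive switching points goes back to Andronov, Vitt and Khaikin [3]. For second order plants this map acts on a line. For third order plants it can already produce asymmetric cycles, and cycles with more than two switches per period [4], [5].

*1) Plants of higher order.* Tsypkin [6] and Åström [7] give equations for symmetric periodic orbits, and [7] gives a test for local stability. Fixed point theorems are proposed for relay loops in [5], [8].

Global results are scarcer. Hastings [9] and Johansson and Rantzer [10] study third order plants with no zeros. Megretski [11] gives sufficient conditions for plants whose step response resembles that of a second order, nonminimum phase plant. Gonçalves, Megretski and Dahleh [12] give linear matrix inequalities that certify global stability. These are solved numerically, one plant at a time.

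We take two ideas from [12]. One is to seek a quadratic Lyapunov function on the switching plane. The other is that the switching map becomes affine once the switching time is fixed. Our contribution is to find such a function in closed form, for a whole class of plants.

Gurevich and Tikhomirov [13] show that several periodic orbits can coexist when a hysteretic relay drives many real modes. Tong, Grussler and Chong [14] study unimodal oscillations in discrete time, for monotone impulse responses. Das, van de Beek and Krebbekx [15] build relay oscillators from the difference of two sums of first order lags, and they assume that a periodic output exists. Lemma III.2(a) below identifies plants of that type to which our theorem applies.

*2) Plants of order two.* Holmberg [16] studies these in detail, including plants with no zeros under hysteresis. The closest result to ours is that of Rabi [1]. It gives global convergence to a symmetric, unimodal limit cycle for the ideal relay and

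$$
G(s)=\frac{\gamma-\kappa s}{s^2+a_1s+a_2},\qquad \gamma,\kappa,a_1,a_2>0.
$$

Sliding solutions are excepted there too, as its appendix explains. The proof bounds the derivative of a scalar map, and so it is tied to order two. To our knowledge, no earlier result covers the family (1) for any $n\ge3$.

### B. Outline of the paper

Section II fixes the model, which allows hysteresis and an offset. Section III gives a sufficient condition for self-oscillation and states the main result.

Section IV treats the plants (1), as part of a slightly larger *interlaced* class. Multiplying such a plant by $s+a$, as in the Popov criterion [17], leaves a constant plus a positive sum of first order lags. We prove an inequality for a single lag, with a multiplier that is the same for every lag. When we add these inequalities, the switching condition disposes of their right hand sides.

Section V treats second order plants with real or complex poles. Section VI shows what happens when the hypotheses fail. We do not treat time delays, or complex poles in plants of order above two.

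## II. Preliminary definitions

Throughout, the plant $G$ is rational, strictly proper and Hurwitz stable, with a minimal realization

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n.
$$

We put $\kappa=-CB=-\lim_{s\to\infty}sG(s)$, so that $\dot y=CAx-\kappa u$.

The relay has output levels $\pm1$ and thresholds $r\pm h$, where $r\in\mathbb R$ and $h\ge0$. The ideal relay has $r=h=0$. Unequal output levels and constant load disturbances reduce to this form by shifting and scaling the state. The letter $\sigma$ always denotes a sign $\pm1$.

**Definition II.1 (Trajectories).** If $h>0$, the input keeps the value $\sigma$ while $\sigma(y-r)<h$, and changes to $-\sigma$ as soon as $\sigma(y-r)=h$. Its initial value is any $\sigma$ with $\sigma(y(0)-r)<h$.

If $h=0$, a trajectory is a Filippov solution [18]. That is, $u$ is measurable, $|u|\le1$, and $u=-\operatorname{sign}(y-r)$ whenever $y\ne r$. Such a trajectory is *eventually sliding* if $y(t)=r$ for all large $t$.

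**Definition II.2 (Arcs).** An *arc of sign $\sigma$* is a piece of a trajectory inside which $u=\sigma$ and $\sigma(y-r)<h$. It ends when $\sigma(y-r)=h$. It ends *transversally* if $\sigma\dot y$ has a positive left limit at that time.

**Definition II.3 (Exit times and maps).** The switching planes are $\mathscr S_\sigma=\{\xi: C\xi=r-\sigma h\}$. For $\xi\in\mathscr S_\sigma$, solve $\dot x=Ax+\sigma B$ with $x(0)=\xi$. The first exit time and the first exit map are

$$
\tau_\sigma(\xi)=\inf\{t>0:\sigma(y(t)-r)\ge h\},\qquad \psi_\sigma(\xi)=x(\tau_\sigma(\xi)).
$$

**Definition II.4.** The RFS *self-oscillates* if it has a nonconstant periodic trajectory $x^\circ$ with the following property. For every trajectory $x$ that is not eventually sliding, there is a $\theta$ such that $x(t)-x^\circ(t+\theta)\to0$ exponentially. We call $x^\circ$ the limit cycle.

## III. Conditions that guarantee self-oscillations

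### A. Interlaced plants

**Definition III.1.** A plant of order $n\ge2$ is *interlaced* if it has a pole $-a<0$ such that

$$
(s+a)G(s)=-\kappa+\sum_{i=1}^{n-1}\frac{c_ib_i}{s+b_i},\tag{2}
$$

where the $b_i$ are distinct and positive, and every $c_i$ is positive.

We allow $a$ to equal one of the $b_i$, and we allow $\kappa$ to have any sign.

**Lemma III.2.**

(a) Let $G(s)=\sum_{j=1}^n g_j/(s+\alpha_j)$, with $n\ge2$ and $0<\alpha_1<\dots<\alpha_n$. Suppose that for some $k\ge1$ the residues $g_1,\dots,g_k$ are positive and the others are negative. Then $G$ is interlaced.

(b) The interlaced plants with $\kappa>0$ and $G(0)>0$ are exactly the plants (1).

*Proof.* For (a), take $a=\alpha_k$. For $j\ne k$ the residue of $(s+a)G$ at $-\alpha_j$ is $g_j(\alpha_k-\alpha_j)>0$.

For (b), let $G$ be given by (1). The residue of $(s+a)G$ at $-b_i$ is

$$
\kappa(\zeta_0+b_i)\,\frac{\prod_{j\ge1}(\zeta_j-b_i)}{\prod_{l\ne i}(b_l-b_i)}.
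$$

Each product has $i-1$ negative factors, so the residue is positive.

Conversely, let (2) hold with $\kappa>0$ and $G(0)>0$. The right hand side changes sign between any two consecutive poles. It also changes sign on $(0,\infty)$. This accounts for all its $n-1$ zeros and gives (1). ∎

### B. Properties of the first exit maps that suffice

**Theorem III.3.** Let $\kappa>0$ or $h>0$. Suppose there are closed sets $K_\sigma\subset\mathscr S_\sigma$ with the following properties.

- **A1.** On $K_\sigma$, the time $\tau_\sigma$ is positive, finite and locally Lipschitz. The arcs of sign $\sigma$ that start in $K_\sigma$ end transversally, at points of $K_{-\sigma}$.
- **A2.** Every trajectory that is not eventually sliding has an arc, of some sign $\sigma$, that ends transversally at a point of $K_{-\sigma}$.
- **A3.** There are points $\xi_\sigma\in K_\sigma$ and a norm on $\ker C$ such that, on each bounded subset of $K_\sigma$, for some $\mu<1$,
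$$
\|\psi_\sigma(\xi)-\xi_{-\sigma}\|\le\mu\,\|\xi-\xi_\sigma\|.
$$

Then the RFS self-oscillates and its limit cycle is unimodal. The limit cycle is symmetric if $r=0$.

*Proof.* An arc that ends transversally is always followed by an arc of the opposite sign. For $h>0$ this is the switching rule. For $h=0$, transversality says that $\sigma CAx>\kappa$ at the end point. Since $\kappa>0$, near that point we have $\sigma\dot y\ge\sigma CAx-\kappa>0$ for every $u\in[-1,1]$. So the output must cross the level $r$.

By A3, $\psi_\sigma(\xi_\sigma)=\xi_{-\sigma}$. Hence the arcs from $\xi_+$ and $\xi_-$ form a unimodal periodic trajectory $x^\circ$. Denote their durations by $T_+$ and $T_-$.

Take a trajectory that is not eventually sliding. By A2 and A1, from some time onwards it consists of arcs of alternating signs $\sigma_k$, which start at times $t_k$ from points of $K_{\sigma_k}$. By A3 the distances $\|x(t_k)-\xi_{\sigma_k}\|$ do not increase. So a single $\mu<1$ serves for all $k$, and these distances are $O(\mu^k)$. By A1,

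$$
t_{k+1}-t_k=T_{\sigma_k}+O(\mu^k).
$$

Summing, we find a time shift of $x^\circ$ whose switching times $t_k^\circ$ satisfy $t_k-t_k^\circ=O(\mu^k)$. For large times the two inputs differ only between $t_k$ and $t_k^\circ$. Since $A$ is Hurwitz and $t_k$ grows linearly, the difference of the two states decays exponentially.

If $r=0$, then $-x^\circ$ is also a periodic trajectory. It converges to a time shift of $x^\circ$, so it equals that shift. ∎

### C. Main result

**Theorem III.4.** Let the plant be stable and strictly proper. Let it be either interlaced, of any order, or of order two. Suppose that

$$
G(0)>|r|+h,\qquad\text{and that}\qquad \kappa>0\ \text{ or }\ h>0.\tag{3}
$$

Then:

1. There is a unimodal limit cycle. Every trajectory that is not eventually sliding converges exponentially to a time shift of it.
2. This is the only nonconstant periodic orbit, and it is symmetric if $r=0$.
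3. When $h=0$, each eventually sliding trajectory converges to an equilibrium, and has $|u(t)|<1$ for almost all large $t$. From every initial state there is a trajectory that converges to the limit cycle.

In particular, these conclusions hold for the ideal relay and every plant (1).

*Proof.* We verify A1–A3 for interlaced plants in Section IV, and for second order plants in Section V. Theorem III.3 then gives statement 1 and the symmetry. The Appendix proves statement 3. Statements 1 and 3 leave no room for another nonconstant periodic orbit. ∎

The main theorem of [1] is the case $n=2$, $r=h=0$.

## IV. Case of an interlaced plant of any order

Assume (2) and (3), and put $m=n-1$. We use the realization

$$
\dot z_i=b_i(u-z_i)\quad(1\le i\le m),\qquad \dot y=-ay+\sum_i c_iz_i-\kappa u.\tag{4}
$$

It has dimension $n$, so it is minimal. Define

$$
\gamma_\sigma=a\,(G(0)-\sigma r-h).
$$

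Both $\gamma_+$ and $\gamma_-$ are positive by (3). Since $aG(0)=\sum_i c_i-\kappa$,

$$
\gamma_++\gamma_-=2\sum_i c_i-2\kappa-2ah.\tag{5}
$$

### A. The trajectory between two switches

Consider an arc of sign $\sigma$ that starts at time $0$. Put

$$
p_i=1-\sigma z_i(0),\qquad d(t)=\sigma(y(t)-r)-h.
$$

Then $\sigma z_i(t)=1-p_ie^{-b_it}$, and

$$
\dot d+ad=\gamma_\sigma-\sum_i c_ip_ie^{-b_it}.\tag{6}
$$

The arc ends when $d$ reaches zero.

We use $p\in\mathbb R^m$ as the coordinate on $\mathscr S_\sigma$. If the arc ends at time $\tau$, then its end point has the coordinates $2-p_ie^{-b_i\tau}$ on $\mathscr S_{-\sigma}$. So the first exit map becomes

$$
f_\sigma(p)=\bigl(2-p_ie^{-b_i\tau_\sigma(p)}\bigr)_{i=1}^m.\tag{7}
$$

To describe $\tau_\sigma$, let

$$
I(t)=\int_0^te^{a\theta}d\theta,\qquad M_i(t)=\frac1{I(t)}\int_0^te^{a\theta}e^{-b_i\theta}d\theta.
$$

The number $M_i(t)$ is a weighted mean of $e^{-b_i\theta}$ over $[0,t]$. Hence for $t>0$,

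$$
M_i(t)>e^{-b_it},\qquad M_i'(t)=\frac{e^{at}}{I(t)}\bigl(e^{-b_it}-M_i(t)\bigr)<0.
$$

Also $M_i(0+)=1$ and $M_i(\infty)=0$.

An arc that starts on $\mathscr S_\sigma$ has $d(0)=-2h$. Integrating (6) gives

$$
e^{at}d(t)=I(t)\bigl(\gamma_\sigma-E(p,t)\bigr),\qquad E(p,t)=\sum_i c_ip_iM_i(t)+\frac{2h}{I(t)}.\tag{8}
$$

### B. Two sets that are mapped into each other

Define

$$
K_\sigma=\Bigl\{p\in[0,2]^m:\ \sum_i c_i(2-p_i)\le\gamma_{-\sigma}\Bigr\}.
$$

This set is compact and convex, and it contains $(2,\dots,2)$.

**Lemma IV.1.** Property A1 holds. For $p\in K_\sigma$, the time $\tau_\sigma(p)$ is the only positive root of

$$
E(p,\tau)=\gamma_\sigma.\tag{9}
$$

*Proof.* Let $p\in K_\sigma$. If $h>0$, then $E(p,0+)=+\infty$. If $h=0$, then $\kappa>0$, and (5) gives

$$
E(p,0+)=\sum_i c_ip_i\ge\gamma_\sigma+2\kappa>\gamma_\sigma,
$$

so that in particular $p\neq0$. In both cases $\partial E/\partial t<0$ and $E(p,\infty)=0$.

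Hence (9) has exactly one root $\tau$. By (8), $d<0$ on $(0,\tau)$, so $\tau=\tau_\sigma(p)$. By the implicit function theorem, this root depends smoothly on $p$. By (6) and (9),

$$
\dot d(\tau)=\gamma_\sigma-\sum_i c_ip_ie^{-b_i\tau}=\sum_i c_ip_i\bigl(M_i(\tau)-e^{-b_i\tau}\bigr)+\frac{2h}{I(\tau)}>0.
$$

So the arc ends transversally. By (7), the same inequality shows that $f_\sigma(p)\in K_{-\sigma}$. ∎

The map $f_-\circ f_+$ sends the nonempty, compact, convex set $K_+$ continuously into itself. By Brouwer's theorem it has a fixed point $P^+$. Put

$$
P^-=f_+(P^+),\qquad T_\sigma=\tau_\sigma(P^\sigma).
$$

By (7), every $P_i^\sigma$ is positive, and

$$
\Delta_i:=P_i^++P_i^--2=P_i^\sigma\bigl(1-e^{-b_iT_\sigma}\bigr)>0\qquad\text{for both signs }\sigma.\tag{10}
$$

The number $\Delta_i$ is the peak-to-peak swing of $z_i$ on the periodic orbit through $P^+$ and $P^-$.

### C. Trajectories reach these sets

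**Lemma IV.2.** Property A2 holds.

*Proof.* We first show that every trajectory has $|z_i|<1$ for all $i$ and all large $t$. By (4),

$$
e^{b_it}\bigl(1-z_i(t)\bigr)=1-z_i(0)+b_i\int_0^te^{b_i\theta}\bigl(1-u(\theta)\bigr)\,d\theta.
$$

This is nondecreasing in $t$, so once $z_i<1$ it stays so.

Suppose that $z_i\ge1$ for all $t$. Then the integral is bounded, and $1-u$ is integrable on $[0,\infty)$. Since the plant is stable, $y\to G(0)>r+h$. This forces $u=-1$ for all large $t$, a contradiction. The bound $z_i>-1$ follows in the same way from $-G(0)<r-h$.

Now let the trajectory not be eventually sliding. Choose a time at which all $|z_i|<1$, and at which $u=\sigma$ and $d<0$ for some $\sigma$. Take this as time $0$, so that $p\in(0,2)^m$.

The right hand side of (6) increases strictly to $\gamma_\sigma>0$. So $d$ reaches zero, for the first time at some $\tau$. The right hand side of (6) is positive at $\tau$, for otherwise $e^{at}d(t)$ would decrease on all of $[0,\tau]$. Thus

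$$
\dot d(\tau)=\gamma_\sigma-\sum_i c_ip_ie^{-b_i\tau}>0.
$$

So the arc ends transversally, at a point of $K_{-\sigma}$. ∎

### D. An inequality for a single lag

The next lemma is the main step. It compares two decays of one lag: the first starts from $p$ and lasts for a time $\tau$, and the second starts from $P$ and lasts for a time $T$. What matters is that the multiplier $2(\tau-T)/T$ does not depend on the rate $b$.

**Lemma IV.3.** Let $a,b,P,T>0$, and let

$$
M(t)=\frac{\int_0^te^{(a-b)\theta}d\theta}{\int_0^te^{a\theta}d\theta}.
$$

There is a continuous, positive function $\varepsilon$ on $(0,\infty)$ such that, for all $\tau>0$ and all real $p$,

$$
\frac{\bigl(pe^{-b\tau}-Pe^{-bT}\bigr)^2-(p-P)^2}{P\,(1-e^{-bT})}\ \le\ 2\,\frac{\tau-T}{T}\bigl(PM(T)-pM(\tau)\bigr)-\varepsilon(\tau)(p-P)^2.\tag{11}
$$

*Proof.* We shall use Chebyshev's integral inequality in the following form. Let $\varphi$ and $\tilde\varphi$ be positive probability densities on $(0,1)$. If $\tilde\varphi/\varphi$ and $g$ are strictly monotone in opposite directions, then

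$$
\int_0^1g\,\tilde\varphi<\int_0^1g\,\varphi.\tag{12}
$$

*Step 1: Reduction to a determinant.* By rescaling time, and dividing $p$ by $P$, we may assume that $b=P=1$. Put

$$
w=p-1,\quad v=\tau-T,\quad \rho=e^{-\tau},\quad L(t)=\frac{1-e^{-t}}t,\quad \beta=\frac1{L(T)}.
$$

For a smooth function $\phi(t)$, write

$$
[\phi]=\frac{\phi(T)-\phi(\tau)}{\tau-T},
$$

which means $-\phi'(T)$ when $\tau=T$. Let $D=[e^{-t}]$ and $R=\beta D$.

We have $pe^{-\tau}-e^{-T}=\rho w-Dv$, and $M(T)-pM(\tau)=[M]v-M(\tau)w$. After multiplication by $T$, the inequality (11) therefore reads $Q\ge T\varepsilon(\tau)w^2$, where

$$
Q=\beta(1-\rho^2)\,w^2+2\bigl(\rho R-M(\tau)\bigr)\,wv+\bigl(2[M]-\beta D^2\bigr)\,v^2.
$$

Regard $Q$ as a quadratic form in $(w,v)$. Its coefficients are continuous in $\tau$, and the first one is positive. Its determinant is $\Psi(M(\tau),[M])$, where

$$
\Psi(X,Y)=2\beta(1-\rho^2)\,Y-R^2+2\rho RX-X^2.
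$$

It is enough to show that this determinant is positive. We can then take $T\varepsilon(\tau)$ to be the smaller eigenvalue of the form.

*Step 2: The two extreme cases.* As $a\to\infty$ and as $a\to0$, the function $M(t)$ tends to $e^{-t}$ and to $L(t)$ respectively. We first check these two functions. We have

$$
D=\int_0^1e^{-\theta\tau}e^{-(1-\theta)T}d\theta,\qquad L(T)=\int_0^1e^{-(1-\theta)T}d\theta.
$$

So $R$ is the mean of $e^{-\theta\tau}$ under an increasing density, while $L(\tau)$ is its mean under the uniform density. By (12) and the convexity of the exponential,

$$
\rho<R<L(\tau)<\frac{1+\rho}2<1.\tag{13}
$$

For the function $e^{-t}$ we obtain

$$
\Psi(\rho,D)=R(2-R)-\rho^2>R-\rho^2>0.\tag{14}
$$

For the function $L$, the identity $tL(t)=1-e^{-t}$ gives $D=L(T)-\tau[L]$. Hence $\beta[L]=(1-R)/\tau$. Since $(1-\rho^2)/\tau=(1+\rho)L(\tau)$,

$$
\Psi(L(\tau),[L])=2(1+\rho)L(\tau)-\bigl(R+L(\tau)\bigr)^2>0.\tag{15}
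$$

The last inequality holds because (13) gives $(R+L(\tau))^2<4L(\tau)^2<2(1+\rho)L(\tau)$.

*Step 3: Interpolation.* Define $\lambda(t)$ by

$$
M(t)=\lambda(t)L(t)+\bigl(1-\lambda(t)\bigr)e^{-t}.
$$

Let $\varphi_t$ and $\omega_t$ be the probability densities on $(0,1)$ that are proportional to $e^{t\theta}-1$ and to $e^{-at\theta}$ respectively. The substitution $\theta\mapsto t(1-\theta)$ in the definition of $M$ gives

$$
e^tM(t)-1=\int_0^1(e^{t\theta}-1)\,\omega_t(\theta)\,d\theta.
$$

Likewise $e^tL(t)-1=\int_0^1(e^{t\theta}-1)\,d\theta$. Therefore

$$
\lambda(t)=\int_0^1\varphi_t\,\omega_t.
$$

The density $\varphi_t$ increases and the density $\omega_t$ decreases. So (12), with $\varphi$ uniform, gives $0<\lambda(t)<1$.

Next let $t_1<t_2$. The ratio $\omega_{t_2}/\omega_{t_1}$ decreases in $\theta$. The ratio $\varphi_{t_2}/\varphi_{t_1}$ increases in $\theta$, because $\partial_\theta\log\varphi_t=t/(1-e^{-t\theta})$ increases in $t$. Two applications of (12) give

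$$
\int_0^1\varphi_{t_2}\omega_{t_2}<\int_0^1\varphi_{t_1}\omega_{t_2}<\int_0^1\varphi_{t_1}\omega_{t_1}.
$$

Thus $\lambda$ is decreasing, and $[\lambda]\ge0$. Writing $\ell=\lambda(\tau)$, we get

$$
[M]=\ell\,[L]+(1-\ell)D+[\lambda]\bigl(L(T)-e^{-T}\bigr)\ \ge\ \ell\,[L]+(1-\ell)D.
$$

The function $\Psi$ is concave in $(X,Y)$ and increasing in $Y$. By (14) and (15),

$$
\Psi(M(\tau),[M])\ \ge\ \ell\,\Psi(L(\tau),[L])+(1-\ell)\,\Psi(\rho,D)>0.\qquad∎
$$

### E. The first exit maps contract towards the periodic orbit

We weight each lag by its gain divided by its swing (10):

$$
\|z\|^2=\sum_i\frac{c_i}{\Delta_i}\,z_i^2.
$$

This is a norm on $\ker C$. On either switching plane, differences in $p$ and differences in $z$ agree up to sign.

**Lemma IV.4.** There is a $\mu<1$ such that, for both signs $\sigma$ and all $p\in K_\sigma$,

$$
\|f_\sigma(p)-P^{-\sigma}\|\le\mu\,\|p-P^\sigma\|.
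$$

*Proof.* Write $P=P^\sigma$, $T=T_\sigma$ and $\tau=\tau_\sigma(p)$. Apply Lemma IV.3 to the $i$-th lag, multiply by $c_i$, and add over $i$. By (10) the denominator in (11) is $\Delta_i$. By (7) the result is

$$
\begin{aligned}
\|f_\sigma(p)-P^{-\sigma}\|^2-\|p-P\|^2\ \le\ &2\,\frac{\tau-T}T\sum_i c_i\bigl(P_iM_i(T)-p_iM_i(\tau)\bigr)\\
&-\sum_i c_i\,\varepsilon_i(\tau)(p_i-P_i)^2.
\end{aligned}
$$

Both $(p,\tau)$ and $(P,T)$ satisfy the switching condition (9). So the first term on the right equals

$$
4h\,\frac{\tau-T}T\left(\frac1{I(\tau)}-\frac1{I(T)}\right).
$$

This is at most zero, because $I$ is increasing.

As $p$ ranges over the compact set $K_\sigma$, the time $\tau$ stays in a compact subset of $(0,\infty)$. On that subset all the $\varepsilon_i$ are bounded below by a positive constant. The claim follows. ∎

This is property A3, and it completes the interlaced case.

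## V. Case of a second order plant, with real or complex poles

Let $G(s)=(\gamma-\kappa s)/(s^2+a_1s+a_2)$ with $a_1,a_2>0$, and assume (3). As in [1], we show that a scalar map has a slope smaller than one in magnitude. The formula for the slope is classical [3]. We bound it with one identity, which covers all pole locations as well as hysteresis and offset.

### A. The trajectory between two switches

On $\mathscr S_\sigma$ we use the coordinate $w=-\sigma CAx-\kappa$. This is the value of $-\sigma\dot y$ under the input $-\sigma$, that is, the speed at which the output arrives. Let $K_\sigma=\{w\ge0\}$, and give $\ker C$ the norm $|CAx|$.

On an arc of sign $\sigma$, the function $\eta=G(0)-\sigma y$ satisfies

$$
\ddot\eta+a_1\dot\eta+a_2\eta=0.\tag{16}
$$

Inside the arc we have $\eta>\eta_1$, where $\eta_1=G(0)-\sigma r-h>0$. Solutions of (16) tend to zero, so the arc ends at a finite time $\tau$, with $\eta(\tau)=\eta_1$.

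By (16),

$$
\frac d{dt}\bigl(e^{2a_1t}\dot\eta^2\bigr)=-a_2\,e^{2a_1t}\,\frac d{dt}\bigl(\eta^2-\eta_1^2\bigr).
$$

Integrating by parts over the arc gives

$$
e^{2a_1\tau}\dot\eta(\tau)^2-\dot\eta(0)^2=a_2\bigl(\eta(0)^2-\eta_1^2\bigr)+2a_1a_2\int_0^\tau e^{2a_1t}\bigl(\eta^2-\eta_1^2\bigr)dt>0.\tag{17}
$$

In particular $\dot\eta(\tau)\ne0$. So every arc ends transversally, at the point of $K_{-\sigma}$ with coordinate $-\dot\eta(\tau)>0$. This proves A2.

Starting from $w\in K_\sigma$ with the input $\sigma$, we have

$$
\eta(0)=\eta_1+2h,\qquad \dot\eta(0)=w+2\kappa.
$$

By (3), $\eta>\eta_1$ for small $t>0$, locally uniformly in $w$. So $\tau_\sigma(w)>0$. By transversality and the implicit function theorem, $\tau_\sigma$ is smooth. This proves A1.

### B. The slope has magnitude less than one

In these coordinates the first exit map is $f_\sigma(w)=-\dot\eta(\tau_\sigma(w))$. The derivative $\chi=\partial\eta/\partial w$ solves (16), with $\chi(0)=0$ and $\dot\chi(0)=1$. Also $\tau_\sigma'=-\chi(\tau)/\dot\eta(\tau)$.

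The Wronskian $\dot\chi\dot\eta-\chi\ddot\eta$ equals $\dot\eta(0)e^{-a_1t}$. Hence

$$
f_\sigma'(w)=-\dot\chi(\tau)+\frac{\ddot\eta(\tau)\chi(\tau)}{\dot\eta(\tau)}=-e^{-a_1\tau}\,\frac{\dot\eta(0)}{\dot\eta(\tau)}.
$$

By (17), $|f_\sigma'(w)|<1$. By continuity, $|f_\sigma'|$ is bounded away from one on each bounded interval.

### C. A fixed point

The continuous map $f_-\circ f_+$ sends $[0,\infty)$ into $(0,\infty)$. Its orbits are bounded, because the plant is stable and its input is bounded.

If this map had no fixed point, it would move every point to the right. A bounded, increasing orbit would then converge to a fixed point, which is a contradiction. So a fixed point exists. This point, its image under $f_+$, and the bound on the slopes give A3.

## VI. Asymptotic behaviour when the hypotheses fail

### A. Interlaced plants that violate (3)

**Theorem VI.1.** For an interlaced plant, the RFS self-oscillates if and only if (3) holds. More precisely:

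1. If $G(0)\le|r|+h$, then some trajectory consists of one infinite arc.
2. If $h=0$, $G(0)>|r|$ and $\kappa\le0$, then all trajectories converge exponentially to one equilibrium.

*Proof.* For statement 1, choose $\sigma$ with $\sigma r=|r|$, so that $\gamma_\sigma\le0$. Start with $u=\sigma$, $p=0$ and $d<0$. By (6), $d$ stays negative forever. This trajectory does not slide, and it converges to a point.

For statement 2 we use a classical Lur'e–Popov function [17]. Put $\bar u=r/G(0)\in(-1,1)$, and

$$
\tilde y=y-r,\qquad \tilde z_i=z_i-\bar u,\qquad \tilde u=u-\bar u.
$$

These variables again satisfy (4). The function

$$
U=|\tilde y|+\bar u\tilde y+\sum_i\frac{c_i}{2b_i}\,\tilde z_i^2
$$

is positive definite. We have $|\tilde y|+\bar u\tilde y=-\tilde u\tilde y$. The derivative of this term is $-\tilde u\dot y$ almost everywhere, since $\dot y=0$ almost everywhere on the set where $\tilde y=0$. Therefore

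$$
\dot U=-a\bigl(|\tilde y|+\bar u\tilde y\bigr)-\sum_i c_i\tilde z_i^2+\kappa\tilde u^2\ \le\ -\min\{a,2b_1,\dots,2b_m\}\,U.
$$

The two statements cover every way in which (3) can fail, and each excludes self-oscillation. Theorem III.4 gives the converse. ∎

If $\kappa\le0$, then (2) has a positive real part on the closed right half plane, so $G$ has no zero there. Thus an interlaced plant with positive DC gain self-oscillates under the ideal relay exactly when it is nonminimum phase.

### B. A plant whose zeros do not interlace

Consider

$$
G_\delta(s)=\frac{(1+\delta s)^2(1-\delta^2s)}{(1+s)^3(1+\delta^2s)}.
$$

Like the plants (1), it has real stable poles, a pole excess of one and a positive DC gain. It has one positive zero, and its other zeros are negative.

**Proposition VI.2.** For all small enough $\delta>0$, the ideal RFS with the plant $G_\delta$ has at least two symmetric, unimodal periodic orbits.

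*Proof.* We use the standard construction of symmetric orbits [6], [7]. Take a plant whose poles are real and nonpositive. Drive it with the square wave of period $2T$ that equals $+1$ on $(0,T)$. There is a unique response with $x(t+T)=-x(t)$, because $-1$ is not an eigenvalue of $e^{AT}$. Denote its output by $y_T$, and put $F(T)=y_T(T)=-y_T(0)$.

This response is a symmetric, unimodal orbit of the ideal RFS if $F(T)=0$ and $y_T<0$ on $(0,T)$. Call such a $T$ *regular* if, in addition, $F$ changes sign at $T$ and $\dot y_T(0+)<0<\dot y_T(T-)$.

A regular orbit persists under any perturbation that changes $y_T$ little enough in $C^1[0,T]$, uniformly for nearby $T$. Indeed the perturbed $F$ still has a nearby zero. The end slopes keep the output negative near the two ends, and uniform closeness keeps it negative in between.

*A slow orbit.* For the plant $1/(s+b)$ we have $F(T)=\tanh(bT/2)/b$. Differentiation in $b$ gives $F$ for the powers of this plant. For $H(s)=(1+s)^{-3}$ we find that $F(T)=-T^3/24+O(T^5)$ near zero, and that $F(\infty)=1$. So the analytic function $F$ changes sign at some $T_0>0$.

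The signal $\dot y+y$ is the response of $(1+s)^{-2}$. Hence at $T=T_0$,

$$
\dot y_T(T)=-\dot y_T(0)=\frac{\sinh T-T}{2\cosh^2(T/2)}>0.
$$

On $[0,T]$ the function $e^t\dot y_T$ is a polynomial of degree at most two, so it has exactly one zero there. Thus $y_T$ first falls and then rises, and $T_0$ is regular for $H$.

Now

$$
G_\delta-H=\frac{2\delta s+\delta^2s^2}{(1+s)^3}\cdot\frac{1-\delta^2s}{1+\delta^2s}-\frac{2\delta^2s}{(1+s)^3}\cdot\frac1{1+\delta^2s}.
$$

The second factors in these two products have $L^\infty$ gains of at most $3$ and $1$. So both $G_\delta-H$ and $s(G_\delta-H)$ have $L^\infty$ gain $O(\delta)$. Therefore $G_\delta$ has an orbit whose half period tends to $T_0$ as $\delta\to0$.

*A fast orbit.* Rescaling time and output turns $G_\delta$ into

$$
\delta^{-4}G_\delta(s/\delta^2)=\frac{(s+\delta)^2(1-s)}{(s+\delta^2)^3(1+s)}.
$$

As $\delta\to0$, its fourth order companion realization converges to a realization of $1/s-2/(s+1)$. So $y_T$ converges in $C^1[0,T]$, locally uniformly in $T$.

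For the limit plant,

$$
y_T(t)=t-\frac T2-2+2\Bigl(1+\tanh\frac T2\Bigr)e^{-t},\qquad F(T)=\frac T2-2\tanh\frac T2.
$$

This $F$ changes sign at some $T_1>0$. Since $y_T$ is strictly convex on $[0,T]$, the time $T_1$ is regular. Therefore $G_\delta$ has a second orbit, with half period $\delta^2(T_1+o(1))$. ∎

So some condition on the stable zeros is needed in higher orders. We do not claim that interlacing is the weakest one.

## Appendix: Filippov solutions that slide forever

We prove statement 3 of Theorem III.4. Here $h=0$, $\kappa>0$ and $G(0)>|r|$. The plant has one positive zero and $n-2$ negative zeros. This is immediate for $n=2$, and it follows from Lemma III.2(b) otherwise. Put

$$
\bar u=r/G(0)\in(-1,1),\qquad \bar x=-A^{-1}B\bar u.
$$

Then $C\bar x=r$ and $CA\bar x=\kappa\bar u$.

Suppose that $y(t)=r$ for all large $t$. Then $u=CAx/\kappa$ for almost all large $t$. The difference $x-\bar x$ lies in $\ker C$ and evolves under the matrix $A+BCA/\kappa$. These are the zero dynamics, whose eigenvalues on $\ker C$ are the zeros of $G$.

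The state is bounded, so $x-\bar x$ has no component along the unstable mode. Hence $x\to\bar x$, within an affine subspace of dimension $n-2$, and $CAx/\kappa\to\bar u$. In particular $|u|<1$ for almost all large $t$.

Finally, a Filippov solution on $[0,\infty)$ exists from every initial state [18]. If it is not eventually sliding, it converges to the limit cycle.

Otherwise, follow it until a late time at which $|CAx|<\kappa$ and, in the interlaced case, all $|z_i|<1$. From that time apply $u=+1$. Then $\dot y=CAx-\kappa<0$, so an arc of sign $+1$ begins. By the proof of Lemma IV.2, or by (17), this arc ends transversally in $K_-$. By A1 the new trajectory never slides again, and so it converges to the limit cycle. ∎
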